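# MINIMAX SUPPORT ESTIMATION BY CENTRAL SIMILARITY PROXIMITY MAPS FOR TWO BALANCED CLASSES AND BOUNDARY SMOOTHNESS UP TO TWO

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ceyhan and Priebe proposed to estimate the support of one class by a union of central similarity proximity regions in the Delaunay tessellation of a second class. The estimator has no tuning parameter. We prove that it attains the minimax rate in volume, without a logarithmic factor, in every dimension $d\ge2$ and for every boundary smoothness $0<\alpha\le2$. We assume that the first class lies strictly inside a cube, the second fills the rest, the densities are bounded above and below, and the sample sizes are comparable. Under the same assumptions, a minimum dominating set keeps a polynomially small fraction of the data and retains the rate up to a squared logarithm. Finally, for two densities whose supports have arbitrary shape and meet in a null set, the second bounded and compactly supported, we prove consistency when the sample sizes satisfy $m\to\infty$ and $n/m^{(d-1)/(d+1)}\to\infty$. This growth condition cannot be weakened.

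## 1 Introduction

A proximity map turns labelled data into a region, which can serve as an estimate of a support or as a discriminant region. In [4], Ceyhan and Priebe introduce the central similarity proximity map $N_{CS}$ with this application in mind. In this paper we determine how accurate their estimator is.

Let $d\ge2$. Let $\mathcal X_n$ and $\mathcal Y_m$ be independent iid samples in $\mathbb R^d$, of sizes $n\ge2$ and $m\ge d+1$, with laws $P_X,P_Y$, densities $f_X,f_Y$ and supports $\mathcal S_X,\mathcal S_Y$. Almost surely, the *Delaunay tessellation* of $\mathcal Y_m$ divides the convex hull $\mathcal C_H(\mathcal Y_m)$ into simplices, called *cells*, whose open circumballs contain no point of $\mathcal Y_m$. For $x$ in a cell $T$, the region $N_{CS}(x)$ is the largest positive homothet of $T$ that lies in $T$ and has centroid $x$. The estimator of [4] is

$$\widehat S=\bigcup_{x\in\mathcal X_n\cap\mathcal C_H(\mathcal Y_m)}N_{CS}(x)\ \cup\bigcup_{x\in\mathcal X_n\setminus\mathcal C_H(\mathcal Y_m)}\big(V_C(x)\setminus\mathcal C_H(\mathcal Y_m)\big),$$

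where $V_C(x)$ is the Voronoi cell of $x$ in the pooled sample. The statements about $\widehat S$ in [4] concern separated supports and a fixed set of $Y$ points, and they give no rate. Related classifiers are studied by simulation in [11].

The benchmark is classical. A set with a boundary of Hölder smoothness $\alpha\ge1$ can be estimated from $m$ points at the rate $m^{-\alpha/(d-1+\alpha)}$ and no faster; see Korostelev and Tsybakov [8] and Mammen and Tsybakov [10]. Their estimators use the value of $\alpha$, and adaptive versions aggregate or select among many classes of sets [20]. For $\alpha=2$ the $r$-convex hull attains the rate [16, 2], once a radius $r$ has been supplied or selected from the data [17].

The Voronoi approximation [14] and the Poisson–Delaunay approximation [15] need no parameter. However, their error is of exact order $m^{-1/d}$ even for smooth sets. Delaunay methods are known to be second-order accurate when the sample lies on the unknown surface [1], but that is a different sampling model.

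We show that $\widehat S$ attains the benchmark as it stands. Put

$$\beta=\frac{\alpha}{d}\quad(0<\alpha\le1),\qquad\beta=\frac{\alpha}{d-1+\alpha}\quad(1<\alpha\le2).$$

For $\alpha\le1$, smoothness $\alpha$ means that the $t$-neighbourhood of the boundary has volume $O(t^\alpha)$, so corners and fractal boundaries are allowed. In **R1** and **R2**, the $X$ class occupies a set strictly inside the unit cube and the $Y$ class occupies the rest. The densities are bounded above and below on these sets, and $n/m$ is bounded above and below.

**R1** For every $\alpha\in(0,2]$, the expected volume of the part of the cube misclassified by $\widehat S$ is $O(m^{-\beta})$, which is the minimax rate (Theorem 5.1).

**R2** A minimum dominating set has expected size $O(m^{1-\beta}\log m)$, and its proximity regions alone have error $O(m^{-\beta}\log^2m)$ (Theorem 6.1).

**R3** Assume only that $f_Y$ is bounded with compact support and that $\mathcal S_X\cap\mathcal S_Y$ has volume zero. Both misclassification probabilities tend to zero if $m\to\infty$ and $n/m^{(d-1)/(d+1)}\to\infty$. For some separated supports the last condition is necessary (Theorem 7.1).

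We know of no earlier set estimator that is rate optimal over this range of smoothness without a selection step.

The main difficulty is that $\widehat S$ uses the tessellation of $\mathcal Y_m$ where there are no $Y$ points. The cells there can be long and thin, their diameters need not shrink, and a cell that receives no $X$ point is lost entirely. Dwyer's analysis of uniform points in a ball [6] does not cover such cells, and Erickson's deterministic bounds in $\mathbb R^3$ [7] are too weak for our purpose. In Section 4 we bound negative moments of the cell volumes, assuming only that $f_Y$ is bounded.

## 2 Central Similarity Proximity Maps

We write $|\cdot|$ for volume and $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $m$ and may change from line to line.

Let $T$ be a cell with vertices $y_0,\dots,y_d$ and barycentric coordinates $\xi_0,\dots,\xi_d$, and put $\xi_*=\min_j\xi_j$. For $x\in T$,

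$$N_{CS}(x)=\{z\in T:\ \xi_j(z)\ge\xi_j(x)-\xi_*(x)\text{ for all }j\}.\tag{2.1}$$

Adding these inequalities over all indices but $j$ gives

$$\xi_j(z)\le\xi_j(x)+d\,\xi_*(x)\le(d+1)\,\xi_j(x)\qquad(z\in N_{CS}(x)).\tag{2.2}$$

Let $B_T$ be the open circumball of $T$, with centre $o_T$ and radius $r_T$. We use some standard properties of the *power function* $w_T(u)=r_T^2-\|u-o_T\|^2$ (see, e.g., [13]). It vanishes at the vertices of $T$ and is nonpositive on $\mathcal Y_m$. For any point $o$, the function $w_T(u)+\|u-o\|^2$ is affine in $u$. Hence

$$w_T(z)=\sum_j\xi_j(z)\|y_j-z\|^2\le\sum_j\xi_j(z)\|y_j-o\|^2\qquad(z\in T).\tag{2.3}$$

If $T'$ is another cell, then $w_T-w_{T'}$ is affine and is nonpositive at the vertices of $T'$. So

$$w_T\le w_{T'}\quad\text{on }T'.\tag{2.4}$$

Fix orthonormal coordinates. We say that points $y^\omega\in\mathcal Y_m$, $\omega\in\{-1,1\}^d$, *surround $z$ with margins* $b_1,\dots,b_d\ge0$ if $\omega_i(y_i^\omega-z_i)\ge b_i$ for all $\omega$ and $i$.

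**Lemma 2.1.** *If the points $y^\omega$ surround $z$ with margins $b_i$, then $z\in\mathcal C_H(\mathcal Y_m)$, and every affine function $L$ satisfies*
$$L(z)+\sum_ib_i|\partial_iL|\le\max_\omega L(y^\omega).$$

*Proof.* For the inequality, take $\omega_i$ to be the sign of $\partial_iL$. It follows that no affine function strictly separates $z$ from the points $y^\omega$. ∎

## 3 Γ₁-Regions

As in [4], the *$\Gamma_1$-region* of $z\in T$ is $\Gamma_1(z)=\{x\in T:z\in N_{CS}(x)\}$. More generally, for $v\in[0,1]^{d+1}$ with $\sum_jv_j\le1$, put

$$\Gamma(v)=\{x\in T:\ \xi_j(x)-\xi_*(x)\le v_j\text{ for all }j\},$$

so that $\Gamma_1(z)=\Gamma(\xi(z))$. From now on, $p=1+1/(2d)$.

**Lemma 3.1.** *We have $|\Gamma(v)|=\frac{d!}{d+1}|T|\sum_i\prod_{j\ne i}v_j$. Moreover, for all $t>0$,*
$$\int_Te^{-t|\Gamma_1(z)|}\,dz\le C|T|\min\{1,(t|T|)^{-p}\},$$
*where $C$ depends only on $d$.*

*Proof.* The region $\{\xi_*=\xi_i\}$ has volume $|T|/(d+1)$. The affine map $x\mapsto(\xi_j(x)-\xi_i(x))_{j\ne i}$ takes it bijectively onto $\{u\ge0:\sum u_j\le1\}$, which has volume $1/d!$. The part of the region in $\Gamma(v)$ goes onto the box $\prod_{j\ne i}[0,v_j]$. This gives the formula.

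By the arithmetic–geometric mean inequality,
$$|\Gamma_1(z)|\ge d!\,|T|\prod_j\xi_j(z)^{d/(d+1)}.$$
Now use $e^{-x}\le\min\{1,Cx^{-p}\}$. The resulting Dirichlet integral is finite because $pd/(d+1)<1$. ∎

So a cell holding about $k$ uniform points leaves an expected fraction $O(k^{-p})$ of itself uncovered. The strict inequality $p>1$ is what keeps a logarithm out of Theorem 5.1.

## 4 Volumes of the Delaunay Cells

For a measure $\sigma$ on $\mathbb R^k$, put $J_\theta(\sigma)=\int|\det(x_1,\dots,x_k)|^\theta\,d\sigma^k$.

**Lemma 4.1.** *Let $\sigma$ be a finite, absolutely continuous measure on $\mathbb R^k$ with bounded support. Suppose that $\sigma(U)\le\lambda|U|$ for every ellipsoid $U$ centred at the origin. Then, for $0\le q\le2$,*
$$J_{2-q}(\sigma)\le C\lambda^{kq/(k+2)}J_2(\sigma)^{1-q/(k+2)},$$
*where $C$ depends only on $k$.*

*Proof.* We may assume $\sigma\ne0$. The hypothesis and the conclusion are invariant under linear maps of determinant one, so we may also assume that $\int xx^{\mathsf T}d\sigma=\tau I$. Expanding the determinant gives $J_2(\sigma)=k!\,\tau^k$. For every $\rho>0$,

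$$\int\|x\|^{2-q}d\sigma\le C\lambda\rho^{k+2-q}+\rho^{-q}k\tau.$$

With $\rho^{k+2}=\tau/\lambda$, the right side is at most $C\lambda^{q/(k+2)}\tau^{1-q/(k+2)}$. By Hadamard's inequality, $J_{2-q}(\sigma)$ is at most the $k$th power of the left side. ∎

For a cube $R$ and $r,s>0$, let $\mathcal D(R,r,s)$ be the set of cells $T\subset R$ with $r\le r_T<2r$ and $s\le\operatorname{diam}T<2s$. We give each cell the weight

$$\Lambda_T=\exp\big(mP_Y(B_T)/2\big)\ge1.$$

This weight will account for cells that lie only partly in $\mathcal S_X$.

**Proposition 4.2.** *Let $f_Y$ be bounded, and let $R$ have side $a\le\kappa r$. Put*
$$V=\frac{a^{d-1}s^2}{r},\qquad M=(ma^d)^{\frac{d-1}{d+1}}\Big(\frac ar\Big)^{\frac1{d+1}}.$$
*Then, for $0\le q\le2$,*
$$E\sum_{T\in\mathcal D(R,r,s)}\Lambda_T|T|^{1-q}\le CV^{1-q}M^q,$$
*where $C$ depends only on $d$, $\kappa$ and an upper bound for $f_Y$.*

Taking $q=0$ and $q=1$, we see that $V$ controls the total volume of these cells and $M$ controls their number.

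*Proof.* **Step 1: passage to a Poisson process.** We absorb the weight by halving the intensity, in the manner of Clarkson and Shor [5]. Let $\mu$ be the restriction of $mP_Y/2$ to $R$, and let $\eta$ be a Poisson process with intensity measure $\mu$. We use the Mecke formula [18, Corollary 3.2.3]: for $F\ge0$,

$$E\sum_{\mathbf y\in\eta^k_{\ne}}F(\mathbf y,\eta)=\int EF(\mathbf y,\eta\cup\mathbf y)\,d\mu^k(\mathbf y).$$

Call a tuple $(y_0,\dots,y_d)$ *admissible* if $\|y_1-y_0\|\ge s$, if $\|y_j-y_0\|\le2s$ for all $j$, and if the simplex $T$ that it spans has $r\le r_T<2r$. Put

$$Z_q=\int_{\text{admissible}}|T|^{1-q}e^{-\mu(B_T)}\,d\mu^{d+1}.$$

Every member of $\mathcal D(R,r,s)$ has an admissible ordering of its vertices. Given $d+1$ of the sample points, they span a cell with probability $(1-P_Y(B_T))^{m-d-1}$, and

$$\Lambda_T\,(1-P_Y(B_T))^{m-d-1}\le e^{d+1}e^{-\mu(B_T)}.$$

So the expectation in the proposition is at most $(2e)^{d+1}Z_q$.

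**Step 2: $Z_0\le CV$.** By the Mecke formula, it is enough to show that the Delaunay cells of $\eta$ with an admissible ordering have total volume at most $CV$. If $r<4s$, this holds because $a^d\le16\kappa V$.

Suppose $r\ge4s$. On such a cell $T$ we have $0\le w_T\le4s^2$, by (2.3) with $o=y_0$. Hence $\|o_T-z\|\ge r/2$ for $z\in T$. So one of the $2d$ unit vectors $e$ parallel to the edges of $R$ satisfies
$$\langle o_T-z,e\rangle\ge\rho:=r/(2\sqrt d).$$
Let $U_e$ be the set of points $z$ of these cells for which this holds with a given $e$.

Suppose that $z\in T$ and $z'=z+te\in T'$ both lie in $U_e$, with $0<t\le\rho$. By (2.4),

$$4s^2\ge w_{T'}(z')\ge w_T(z')=w_T(z)+2t\langle o_T-z,e\rangle-t^2\ge t\rho.$$

Thus each line parallel to $e$ meets $U_e$ in a set of length at most $(1+a/\rho)\,4s^2/\rho\le Cs^2/r$. It follows that $|U_e|\le CV$.

**Step 3: the Voronoi facets.** Consider triples $(y_0,y_1,o)$ in which $s\le\|y_1-y_0\|\le2s$, the point $o$ lies on the bisector of $y_0$ and $y_1$, and $r\le\|o-y_0\|<2r$. On these triples define the measure

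$$d\Pi=e^{-\mu(B(o,\|o-y_0\|))}\,do\,d\mu(y_0)\,d\mu(y_1),$$

where $do$ is Lebesgue measure on the bisector. We claim that its total mass $W$ satisfies

$$W\le Car^{d-1}/s.\tag{4.1}$$

Let $R'$ be the cube concentric with $R$ of side $a+4r$. For $y,y'\in\eta$, let $F(y,y')$ be the area of the part of their common Voronoi facet that lies in $R'$. By the Mecke formula, $W$ is at most the expected sum of $F(y,y')$ over ordered pairs with $\|y-y'\|\ge s$.

Move along a line parallel to the $i$th axis of $R$. The $i$th coordinate of the nearest point of $\eta$ is nondecreasing, so its jumps add up to at most $a$. Integrating over the lines that meet $R'$ gives

$$\sum_{\{y,y'\}}\frac{(y_i-y_i')^2}{\|y-y'\|}F(y,y')\le a(a+4r)^{d-1}.$$

Summing over $i$ gives $\sum\|y-y'\|F(y,y')\le Car^{d-1}$, and (4.1) follows.

**Step 4: the remaining vertices.** We use a version of the spherical Blaschke–Petkantschin formula (cf. [18]) with two points held fixed, which we derive directly. Fix $y_0$ and $y_1$. Choose orthonormal coordinates $(x,t)\in\mathbb R^{d-1}\times\mathbb R$ in which these points are $(0,\pm b)$, so that $s/2\le b\le s$. The sphere through them with centre $o=(u,0)$ is

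$$t^2=\psi_u(x):=b^2+2\langle u,x\rangle-\|x\|^2.$$

Write $y_j=(x_j,t_j)$ for $2\le j\le d$, and put $\Delta=|\det(x_2,\dots,x_d)|$. Then $|T|=2b\Delta/d!$.

Fix linearly independent $x_2,\dots,x_d$ and the signs of the $t_j$. The vector $(t_j^2/2)_j$ is an affine function of $u$ with Jacobian $\Delta$. Therefore

$$dt_2\cdots dt_d=\Delta\prod_{j=2}^d\psi_u(x_j)^{-1/2}\,du.$$

Let $f_0$ be the density of $\mu$, set to zero at distance more than $2s$ from $y_0$. Let $\sigma=\sigma_{y_0,y_1,o}$ be the measure on $\{\psi_u>0\}$ with density $\psi_u(x)^{-1/2}\sum_\pm f_0\big(x,\pm\sqrt{\psi_u(x)}\big)$. The change of variables gives the identity

$$Z_q=\int(2b/d!)^{1-q}J_{2-q}(\sigma)\,d\Pi.\tag{4.2}$$

We now check the hypothesis of Lemma 4.1. Along a ray $x=\tau e$, the function $\psi_u$ is concave, equals $b^2$ at $\tau=0$, and vanishes at some $\tau_0>0$. Given $\ell>0$, put $\ell'=\min(\ell,\tau_0)$. Then $\psi_u(\tau e)\ge b^2(1-\tau/\ell')$ on $[0,\ell']$, so

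$$\int_0^{\ell'}\tau^{d-2}\psi_u(\tau e)^{-1/2}\,d\tau\le2\ell^{d-1}/b.$$

Since $f_0\le Cm$, integration in polar coordinates gives $\sigma(U)\le C(m/s)|U|$ for every centred ellipsoid $U$.

Apply Lemma 4.1 with $k=d-1$ inside (4.2), and then Hölder's inequality with respect to $\Pi$. By (4.2) with $q=0$ and Step 2, $\int J_2(\sigma)\,d\Pi\le CV/s$. Using (4.1), we obtain

$$Z_q\le Cs^{1-q}\Big(\frac ms\Big)^{\frac{(d-1)q}{d+1}}\Big(\frac Vs\Big)^{1-\frac q{d+1}}W^{\frac q{d+1}}\le CV^{1-q}\Big(\frac{m^{d-1}a\,r^{d-1}V^d}{s^{2d}}\Big)^{\frac q{d+1}}.$$

The last bracket equals $M^{d+1}$. ∎

## 5 Support Estimation

Let $K=[0,1]^d$, $A>2$ and $0<\alpha\le2$. The class $\mathcal P(\alpha,A)$ consists of the triples $(S,f_X,f_Y)$ in which $S\subset[1/A,1-1/A]^d$ is compact and the following conditions hold.

**A1** $A^{-1}\mathbf 1_S\le f_X\le A\mathbf 1_S$ and $A^{-1}\mathbf 1_{K\setminus S}\le f_Y\le A\mathbf 1_{K\setminus S}$.

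**A2** If $\alpha\le1$, then $|\{z:\operatorname{dist}(z,\partial S)\le t\}|\le At^\alpha$ for $0<t\le1$.

**A3** If $\alpha>1$, then $S=\{g\le0\}$ for some $g\in C^1(\mathbb R^d)$ with $\|\nabla g\|\le A$, with $\|\nabla g(u)-\nabla g(v)\|\le A\|u-v\|^{\alpha-1}$, and with $\|\nabla g\|\ge1/A$ wherever $|g|\le1/A$.

The *risk* of an estimator $\widetilde S$ is $\mathcal R(\widetilde S)=E|(\widetilde S\cap K)\triangle S|$. In this section and the next, constants depend only on $d$, $\alpha$ and $A$.

**Theorem 5.1.** *Let $d\ge2$ and $0<\alpha\le2$.*

*(a) For every member of $\mathcal P(\alpha,A)$, all $n\ge2$ and all $m\ge d+1$,*
$$\mathcal R(\widehat S)\le C\Big(1+\frac mn\Big)m^{-\beta}.$$

*(b) If $A$ is large enough in terms of $d$ and $\alpha$, then every estimator $\widetilde S$ satisfies*
$$\sup_{\mathcal P(\alpha,A)}\mathcal R(\widetilde S)\ge c\,(n+m)^{-\beta}.$$

*For such $A$, therefore, $\widehat S$ attains the minimax rate whenever $n/m$ is bounded above and below.*

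We begin with some consequences of the assumptions. Put $\phi(z)=\operatorname{dist}(z,\partial S)^\alpha$ if $\alpha\le1$, and $\phi=|g|$ if $\alpha>1$. Then

$$|\{z\in[-1,2]^d:\phi(z)\le h\}|\le Ch\quad(h>0),\qquad\text{and so}\qquad\int_Ke^{-cm\phi^{1/\beta}}\le Cm^{-\beta}.\tag{5.1}$$

For $\alpha\le1$ this follows from **A2**. For $\alpha>1$, divide $[-1,2]^d$ into cubes of small fixed side. On each cube that meets $\{|g|\le1/A\}$, some partial derivative of $g$ has constant sign and modulus at least $c$, and Fubini's theorem applies.

In both cases it follows that, for $t\le1$, the boundary $\partial S$ meets at most $Ct^{\bar\alpha-d}$ cubes of a grid of mesh $t$, where $\bar\alpha=\min(\alpha,1)$.

Let $\mathcal G$ be the event $S\subset\mathcal C_H(\mathcal Y_m)$. By Lemma 2.1, it holds if each of the $2^d$ corner cubes of $K$ with side $1/A$ contains a $Y$ point. So $P(\mathcal G^c)\le Ce^{-cm}$. On $\mathcal G$ the Voronoi part of $\widehat S$ is empty.

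For $\alpha>1$ we have the Taylor bound
$$|g(u)-g(x)-\langle\nabla g(x),u-x\rangle|\le A\|u-x\|^\alpha.$$
With Jensen's inequality and (2.3), it gives

$$\Big|\sum_j\xi_j(x)g(y_j)-g(x)\Big|\le A\,w_T(x)^{\alpha/2}\qquad(x\in T).\tag{5.2}$$

Note also that $g(y_j)>0$ at every vertex.

**Lemma 5.2.** *If $z\in K\setminus S$ and $h=\operatorname{dist}(z,S)$, then $P(z\in\widehat S)\le Ce^{-cmh^d}$.*

*Proof.* Suppose that $\mathcal G$ holds and $z\in\widehat S$. Then some cell $T$ contains $z$ and a point $x\in S$, so $r_T\ge h/2$. Let $u$ be the point of the segment $[z,x]$ at distance $h/2$ from $z$. With $c_0=1/(4A\sqrt d)$, the ball $B(u,c_0h)$ lies in $K\setminus S$.

Shrinking $B_T$ towards $u$ shows that $B_T\cap B(u,c_0h)$ contains a ball of radius $c_0h/2$. Hence it contains a cube of a fixed grid of mesh $c_0h/(4\sqrt d)$. This cube lies in $K\setminus S$, is within distance $h$ of $z$, and contains no $Y$ point. There are at most $C$ candidate cubes, and each is empty with probability at most $e^{-cmh^d}$. ∎

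Near a smooth boundary much more is true.

**Lemma 5.3.** *Let $\alpha>1$. There is a constant $h_0>0$ with the following property. If $0<g(z)=h\le h_0$, then with probability at least $1-2^d\exp(-cmh^{1/\beta})$:*

*(i) $z\in\mathcal C_H(\mathcal Y_m)$, and $w_T(z)\le\frac14(h/A)^{2/\alpha}$ for every cell $T$ containing $z$;*

*(ii) $z\notin\widehat S$.*

*Proof.* We choose a small constant $\varepsilon$ first and $h_0\le1/A$ afterwards. The constants $C,C_1,C_2$ below do not depend on $\varepsilon$. Put $\rho=(\varepsilon h)^{1/\alpha}$ and $b=h/(4A)$. Since $\alpha>1$, we have $b\le\rho$ when $h_0$ is small.

Take orthonormal coordinates with origin $z$ and last axis along $\nabla g(z)$. Consider the $2^d$ boxes

$$\{u:\ \rho\le\omega_iu_i\le2\rho\ \ (i<d),\quad b\le\omega_du_d\le2b\},\qquad\omega\in\{-1,1\}^d.$$

On these boxes $\|u\|^2\le4d\rho^2$, and the Taylor bound gives $g(u)\ge h/2-4dA\varepsilon h>0$. The Taylor bound in the direction $-\nabla g(z)$ gives $\operatorname{dist}(z,S)\le2Ah$ for small $h_0$. So the boxes lie in $K\setminus S$, and each has $P_Y$-measure at least $\rho^{d-1}b/A=ch^{1/\beta}$. With the stated probability each contains a $Y$ point. Assume this from now on.

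These points surround $z$ with margins $\rho,\dots,\rho,b$. Let $T$ be any cell containing $z$. The affine function $L(u)=w_T(u)+\|u\|^2$ is nonnegative at $0$ and is at most $4d\rho^2$ at the surrounding points. By Lemma 2.1,

$$w_T(z)\le4d\rho^2,\qquad|\partial_iL|\le4d\rho\ \ (i<d),\qquad|\partial_dL|\le4d\rho^2/b.$$

This gives (i) for small $\varepsilon$.

Put $\zeta=\partial_dL/\|\nabla g(z)\|$, so that $|\zeta|\le C\rho^2/h$. By the Taylor bound,
$$u_d\,\partial_dL\le\zeta g(u)+|\zeta|\,(h+A\|u\|^\alpha).$$
Since $1/h=\varepsilon\rho^{-\alpha}$, we obtain, for every $u\in\mathbb R^d$,

$$w_T(u)\le\zeta g(u)-\|u\|^2+C\big(\rho^2+\rho\|u\|+\varepsilon\rho^{2-\alpha}\|u\|^\alpha\big).$$

Now $\rho^{2-\alpha}\|u\|^\alpha\le\rho^2+\|u\|^2$. So, for small $\varepsilon$,

$$w_T(u)\le\zeta g(u)-\tfrac12\|u\|^2+C_1\rho^2.\tag{5.3}$$

We claim that $w_T(x)\le2C_1\rho^2$ for every $x\in T\cap S$. If $\zeta\ge0$, apply (5.3) at $x$, where $g\le0$. If $\zeta<0$, apply it at the vertices, where $w_T=0$ and $g>0$. This gives $\|y_j\|^2\le2C_1\rho^2$, and the claim follows from (2.3).

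Suppose that $z\in N_{CS}(x)$ for some $x\in T\cap S$. Using (5.2) at $z$, then (2.2), then (5.2) at $x$, we get

$$h\le(d+1)\sum_j\xi_j(x)g(y_j)+Aw_T(z)^{\alpha/2}\le(d+1)Aw_T(x)^{\alpha/2}+Aw_T(z)^{\alpha/2}\le C_2\varepsilon h.$$

This is impossible when $\varepsilon<1/C_2$. As $z\in\mathcal C_H(\mathcal Y_m)$, it is not in the Voronoi part of $\widehat S$ either. This proves (ii). ∎

**Lemma 5.4.** *Put $r_0=m^{-1/d}$ if $\alpha\le1$, and $r_0=c_1m^{-(2-\alpha)/(d-1+\alpha)}$ if $\alpha>1$, where $c_1\le1$ is a small constant. Let $S^\circ$ be the part of $S$ covered by cells with $r_T<r_0$. Then $E|S^\circ|\le Cm^{-\beta}$.*

*Proof.* A cell that meets $S$ also meets $\partial S$, because its vertices lie outside $S$. So $S^\circ$ lies within distance $2r_0$ of $\partial S$. This settles the case $\alpha\le1$.

Let $\alpha>1$, and let $z\in T$ with $g(z)=-h\le-m^{-\beta}$. By (5.2),

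$$r_T^2\ge w_T(z)\ge(h/A)^{2/\alpha}.$$

If $h>h_0$, this already gives $r_T\ge c_1\ge r_0$.

Suppose $h\le h_0$. After decreasing $h_0$ if necessary, the Taylor bound gives a deterministic point $z'$ with $g(z')=h$ and $\|z'-z\|\le3Ah$. On the event of Lemma 5.3 for $z'$, inequality (2.4) gives

$$\tfrac14(h/A)^{2/\alpha}\ge w_T(z')\ge(h/A)^{2/\alpha}-6Ah\,r_T-9A^2h^2.$$

For small $h_0$ we have $9A^2h^2\le\frac14(h/A)^{2/\alpha}$. Therefore $r_T\ge c_1h^{2/\alpha-1}\ge r_0$.

Thus $P(z\in S^\circ)\le C\exp(-cm\phi(z)^{1/\beta})$ when $\phi(z)\ge m^{-\beta}$. The same bound is trivial for the other points of $S$. Now apply (5.1). ∎

*Proof of Theorem 5.1(a).* For $z\in K\setminus S$ we have $P(z\in\widehat S)\le C\exp(-cm\phi(z)^{1/\beta})$. This follows from Lemma 5.3 if $\alpha>1$ and $g(z)\le h_0$, and from Lemma 5.2 otherwise. By (5.1),

$$E|(\widehat S\cap K)\setminus S|\le Cm^{-\beta}.\tag{5.4}$$

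It remains to bound $E|S\setminus\widehat S|$. By Lemma 5.4 and the bound on $P(\mathcal G^c)$, we need only consider the cells that meet $S$ and have $r_T\ge r_0$. Call these cells *large*.

Put $n_*=\min(n,m)$. For a measurable $\Gamma\subset T$, condition **A1** gives
$$P_X(\Gamma)\ge\big(|\Gamma|-|T\setminus S|\big)/A\ge|\Gamma|/A-P_Y(B_T).$$
Since $n-1\ge n_*/2$, it follows that

$$(1-P_X(\Gamma))^{n-1}\le\Lambda_T\exp\big(-n_*|\Gamma|/(2A)\big).\tag{5.5}$$

A point $z\in T$ is missed only if $\Gamma_1(z)$ contains no $X$ point. So Lemma 3.1 gives

$$E\big[\,|(T\cap S)\setminus\widehat S|\ \big|\ \mathcal Y_m\big]\le C\Lambda_T\min\{|T|,\ n_*^{-p}|T|^{1-p}\}.\tag{5.6}$$

We now sort the large cells. Let $r$ range over the numbers $2^jr_0$ with $j\ge0$, and put $a=\min(12r,1)$. A large cell with $r\le r_T<2r$ lies in $K$, meets $\partial S$, and has diameter less than $4r$. Hence it lies in a member of a deterministic family $\mathcal Q_r$ of at most $Ca^{\bar\alpha-d}$ cubes of side $a$. Indeed, if $12r<1$, take the threefold enlargements of the grid cubes of mesh $4r$ that meet $\partial S$; otherwise take $K$ itself. Every large cell therefore belongs to some $\mathcal D(R,r,s)$ with $R\in\mathcal Q_r$ and $s\in2^{\mathbb Z}$.

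The quantity $M$ of Proposition 4.2 does not depend on $s$. Since $\bar\alpha\le1<2d/(d+1)$,

$$\sum_r\sum_{R\in\mathcal Q_r}M\le Cm^{\frac{d-1}{d+1}}\sum_ra^{\bar\alpha-\frac{2d}{d+1}}\Big(\frac ar\Big)^{\frac1{d+1}}\le Cm^{\frac{d-1}{d+1}}\,r_0^{\bar\alpha-\frac{2d}{d+1}}\le Cm^{1-\beta}.\tag{5.7}$$

The last step is the substitution of $r_0$ in each of the two cases.

Fix $r$ and $R$, and put $x_s=n_*V/M$. These numbers form a geometric sequence with ratio $4$. Apply Proposition 4.2 to (5.6), once with $q=0$ and once with $q=p$. The expected missed volume, summed over $s$, is at most

$$C\sum_s\min\{V,\ n_*^{-p}V^{1-p}M^p\}=\frac{CM}{n_*}\sum_s\min\{x_s,x_s^{1-p}\}\le\frac{CM}{n_*},$$

because $p>1$. By (5.7), the large cells contribute at most $Cm^{1-\beta}/n_*\le C(1+m/n)m^{-\beta}$. ∎

*Proof of Theorem 5.1(b).* We adapt the usual hypercube argument of Assouad (see [8, 19]) to two samples. Suppose we have sets $S_\omega$, $\omega\in\{-1,1\}^J$, of a common volume bounded away from $0$ and $1$. Suppose that changing $\omega_j$ changes membership exactly on a set $D_j$, where the $D_j$ are disjoint and each has volume $v$ (all up to null sets). Take uniform densities on $S_\omega$ and $K\setminus S_\omega$.

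Changing one sign changes the law of the data by at most $C(n+m)v$ in total variation. Choose $v=c/(n+m)$ so that this is at most $1/2$. The losses on $D_j$ under the two values of $\omega_j$ add up to $v$. So the risk of any estimator, averaged over $\omega$, is at least $Jv/4$. It suffices to construct such sets with $Jv\ge cv^\beta$ for all small $v$.

For $\alpha\le1$, take $J\asymp\ell^{\alpha-d}$ grid cubes of side $\ell$ that form a cube of side $O(\ell^{\alpha/d})$ inside $[1/2,3/4]^d$. In the $j$th grid cube, let $\omega_j$ select one of two disjoint interior subcubes of side $\ell/4$. Let $S_\omega$ be the union of the selected subcubes and $[1/4,1/3]^d$. The $t$-neighbourhood of $\partial S_\omega$ has volume at most $C\ell^{\alpha-1}t$ for $t\le\ell$, and at most $C(\ell^\alpha+t)$ for $\ell\le t\le1$. So **A2** holds for large $A$. Here $v\asymp\ell^d$ and $Jv\asymp\ell^\alpha\asymp v^\beta$.

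For $\alpha>1$, fix a smooth function $g_0$ that defines a set as in **A3** and equals $u_d-1/2$ on a small cube $U$ about the centre of $K$. Write $u=(u',u_d)$ and put

$$g_\omega(u)=g_0(u)-\ell^\alpha\chi(u_d)\sum_{j=1}^J\omega_j\,\varphi\big((u'-u'_j)/\ell\big).$$

Here $\varphi\ne0$ is smooth and compactly supported with integral zero, and $\chi$ is a smooth cutoff equal to $1$ near $1/2$. The $J\asymp\ell^{1-d}$ terms are placed so as to have disjoint supports in $U$. The gradient of the perturbation is $O(\ell^{\alpha-1})$ and has bounded $(\alpha-1)$-Hölder seminorm, so **A3** holds for small $\ell$ and large $A$. The sets $\{g_\omega\le0\}$ have equal volumes because $\int\varphi=0$. Here $v\asymp\ell^{d-1+\alpha}$ and $Jv\asymp\ell^\alpha\asymp v^\beta$. ∎

## 6 Prototype Sets

The *proximity digraph* has vertex set $\mathcal X_n\cap\mathcal C_H(\mathcal Y_m)$, with an arc from $x$ to $z$ when $z\in N_{CS}(x)$. A *dominating set* is a set of vertices whose proximity regions cover all vertices, and the *domination number* $\gamma$ is the least size of such a set. Ceyhan and Priebe suggest minimum dominating sets as prototypes that can stand in for the full sample. The next theorem justifies this for support estimation.

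**Theorem 6.1.** *Let $(S,f_X,f_Y)\in\mathcal P(\alpha,A)$ with $0<\alpha\le2$, and suppose that $1/A\le n/m\le A$. Let $\widehat S^*$ be the union of the regions $N_{CS}(x)$ over any measurably chosen minimum dominating set. Then*
$$E\gamma\le Cm^{1-\beta}\log m\qquad\text{and}\qquad\mathcal R(\widehat S^*)\le Cm^{-\beta}\log^2m.$$

*Proof.* Almost surely $\gamma=\sum_T\gamma_T$, where $\gamma_T$ is the domination number within $T$. Put $k=n_*|T|$. We first show that

$$E[\gamma_T\mid\mathcal Y_m]\le C\Lambda_T\min\{1,k\}.\tag{6.1}$$

For $k\le2$ it is enough to count the $X$ points in $T$. Let $k>2$ and put $\vartheta=k^{-1/(d(2d+1))}$, so that $k\vartheta^d=k^{1/p}$. For $z\in T$ with $\xi_*(z)\ge k^{-2}$, let $v(z)$ be obtained by rounding each $\xi_j(z)$ down to an integer power of $\vartheta$. The number of vectors that arise is bounded in terms of $d$. By Lemma 3.1, $|\Gamma(v(z))|\ge\vartheta^d|\Gamma_1(z)|$.

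For each such vector $v$, select one $X$ point in $\Gamma(v)$ if there is one. It dominates every $z$ with $v(z)=v$. Then add all the $X$ points of $T$ that remain undominated. The set $\{\xi_*<k^{-2}\}$ has volume at most $d(d+1)k^{-2}|T|$. So, by (5.5) and Lemma 3.1, the conditional expected number of added points is at most

$$Cn|T|\big(k^{-2}+\Lambda_T(k\vartheta^d)^{-p}\big)\le C\Lambda_T.$$

This proves (6.1).

The cells with $r_T<r_0$ contain on average at most $nA\,E|S^\circ|\le Cm^{1-\beta}$ points of $\mathcal X_n$. Sort the large cells as in Section 5. By (6.1) and Proposition 4.2 with $q=0$ and $q=1$, the class $\mathcal D(R,r,s)$ contributes at most $CM\min\{1,x_s\}$ to $E\gamma$. The class is empty unless $s\le\sqrt d\,a$, and then $x_s\le C(ma^d)^{2/(d+1)}\le Cm$. So the sum over $s$ is at most $CM\log m$, and (5.7) gives the bound on $E\gamma$.

For the risk we use the sample compression argument of Littlestone and Warmuth [9]. Condition on a sample $\mathcal Y_m$ for which $\mathcal G$ holds. Fix $j\le n/2$ indices, and let $U$ be the union of the proximity regions of the corresponding $X$ points. The probability that $P_X(U^c)>t$ while $U$ contains the other $n-j$ points is at most $e^{-tn/2}$.

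Take $t=2(j+2)(\log n)/n$, and sum over the at most $n^j$ index sets and over $j$. With probability at least $1-1/n$,

$$P_X\big((\widehat S^*)^c\big)\le2(\gamma+2)(\log n)/n;$$

this bound is trivial when $\gamma>n/2$. By **A1**, it follows that $E|S\setminus\widehat S^*|\le Cm^{-\beta}\log^2m$. Since $\widehat S^*\subset\widehat S$, inequality (5.4) bounds the other part of the risk. ∎

## 7 Extension to Arbitrary Supports

We now drop the lower bounds on the densities and all assumptions on the boundaries. The hypotheses below cover the $\delta$-separable case of [4] when $f_Y$ is bounded with compact support. Let $X\sim P_X$ and $Y\sim P_Y$ be independent of the data.

**Theorem 7.1.** *Let $d\ge2$, and let $m\to\infty$ with $n=n(m)$.*

*(a) Suppose that $f_Y$ is bounded, $\mathcal S_Y$ is compact, and $|\mathcal S_X\cap\mathcal S_Y|=0$. If $n/m^{(d-1)/(d+1)}\to\infty$, then*
$$P(X\notin\widehat S)+P(Y\in\widehat S)\to0.$$

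*(b) Let $X$ be uniform on $[-\frac12,\frac12]^d$ and $Y$ uniform on $\{u\in[-2,2]^d:|u_d|\ge1\}$. If $n=O(m^{(d-1)/(d+1)})$, then $\liminf P(X\notin\widehat S)>0$. If $n=o(m^{(d-1)/(d+1)})$, then $P(X\notin\widehat S)\to1$.*

*Proof of (a).* For $P_Y$-almost every $z$, we have $\delta:=\operatorname{dist}(z,\mathcal S_X)>0$, and $z$ is a Lebesgue density point of $\{f_Y>0\}$. Then every truncated open cone with apex $z$ has positive $P_Y$-measure. Choose finitely many such cones so that one of them lies in each open ball that has radius at least $\delta/2$ and has $z$ in its closure.

With probability tending to one, each of these cones contains a $Y$ point. In that case $z\in\mathcal C_H(\mathcal Y_m)$, and every cell containing $z$ has $r_T<\delta/2$ and so misses $\mathcal S_X$. By dominated convergence, $P(Y\in\widehat S)\to0$.

Let $H$ be the convex hull of $\mathcal S_Y$. If $z\in\mathcal S_X\setminus H$, then with probability tending to one its nearest neighbour in the pooled sample is an $X$ point outside $H$, and so $z\in\widehat S$. If $z$ is interior to $H$, then $z\in\mathcal C_H(\mathcal Y_m)$ with probability tending to one. Also $P_X(\partial H\cup\mathcal S_Y)=0$. So it suffices to show, for each $\delta>0$, that

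$$P\big(X\in\mathcal C_H(\mathcal Y_m)\setminus\widehat S,\ \operatorname{dist}(X,\mathcal S_Y)\ge\delta\big)\to0.\tag{7.1}$$

On this event, $X$ lies in a cell of diameter at least $\delta$. Apply Proposition 4.2 with $q=1$ and a fixed cube $R\supset H$. Sum over $r=2^{j-1}\delta$, $j\ge0$, and over the finitely many relevant values $s=2^i\delta$, $i\ge0$. This shows that the expected number of such cells is at most $C_\delta m^{(d-1)/(d+1)}$.

Fix $t>0$. The parts $\{\xi_*<t\}$ of all cells have total volume at most $d(d+1)t|H|$. By absolute continuity, their $P_X$-measure is at most a deterministic number $\epsilon(t)$ that tends to $0$ with $t$.

Divide the rest of each cell into at most $(1+1/t)^{d+1}$ pieces according to the values of $\lfloor\xi_j/t\rfloor$. By (2.1), the proximity region of any point of a piece contains the whole piece. A piece of $P_X$-measure $\pi$ therefore contributes at most $\pi(1-\pi)^n\le1/n$. So the probability in (7.1) is at most

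$$\epsilon(t)+C_\delta(1+1/t)^{d+1}\,m^{(d-1)/(d+1)}/n.$$

Let $m\to\infty$ and then $t\to0$. ∎

*Proof of (b).* Fix $z\in[-\frac12,\frac12]^d$, and translate the first $d-1$ coordinates so that $z=(0,z_d)$. Fix $\theta>0$ and put $\rho=(\theta/m)^{1/(d+1)}$. For large $m$, with probability at least $1-2^de^{-c\theta}$, each of the boxes

$$\{u:\ \rho\le\omega_iu_i\le2\rho\ \ (i<d),\quad1\le\omega_du_d\le1+\rho^2\},\qquad\omega\in\{-1,1\}^d,$$

contains a $Y$ point. These points surround $z$ with margins $\rho,\dots,\rho,\frac12$. Let $T$ be the cell containing $z$, which is almost surely unique.

The affine function $L(u)=w_T(u)+\|u\|^2-1$ is at most $4d\rho^2$ at the surrounding points. At a vertex $y=(y',y_d)$ of $T$, we have $L(y)=\|y\|^2-1\ge\|y'\|^2$. In particular $L(z)\ge0$. Lemma 2.1 now gives
$$L(z)\le4d\rho^2,\qquad|\partial_iL|\le4d\rho\ \ (i<d),\qquad|\partial_dL|\le8d\rho^2.$$
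Hence $\|y'\|^2\le C\rho^2+C\rho\|y'\|$ at every vertex, so $\|y'\|\le C\rho$. It follows that $P_X(T)\le|T|\le C\rho^{d-1}$.

If $T$ contains no $X$ point, then $z\notin\widehat S$. Averaging over $z$, we obtain

$$P(X\notin\widehat S)\ge(1-2^de^{-c\theta})\Big(1-C(\theta/m)^{\frac{d-1}{d+1}}\Big)^n,$$

where $C$ and $c$ depend only on $d$. For the first assertion take $\theta$ large and fixed. For the second let $m\to\infty$ and then $\theta\to\infty$. ∎

The exponent $(d-1)/(d+1)$ is also the one that governs the number of faces of a random polytope in a smooth convex body [12]. Part (b) shows that too many observations from the second class can destroy the estimator. In the setting of Section 5 there is a simple remedy. If $m>n\ge d+1$, keep only $n$ of the $Y$ points. Theorem 5.1(a) then gives risk $O(\min(n,m)^{-\beta})$, again without knowledge of $\alpha$ or $A$.
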